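# Competing for Reputation via Price Discounts: A Two-Seller Market Learns at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with few ratings gets few buyers, and so continues to have few ratings. Price discounts have been proposed as a way out, but a rival can answer with discounts of its own. We ask whether the resulting competition finds the better seller. In our model, two profit-maximizing sellers post unrestricted prices to $T$ myopic buyers. Each buyer purchases one unit and leaves a public rating, and all participants share a prior on the two unknown qualities. We study the subgame-perfect equilibria in which no seller posts a price that it would not want accepted. For every prior, the Bayesian regret of every such equilibrium is $O(\sqrt T)$. This is the minimax order for a planner who assigns buyers to sellers directly. For priors with finite support we find the exact cost of competition: if the planner's optimal regret is $(C^*+o(1))\ln T$, then the equilibrium regret is $(2C^*+o(1))\ln T$. The square-root bound extends to discounted profits. It becomes $O(\sqrt{n_0T})$ when buyers distrust sellers with fewer than $n_0$ ratings. With three sellers of correlated quality, every such equilibrium can have linear regret.

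CCS Concepts: • **Information systems → Electronic commerce**; • **Theory of computation → Algorithmic game theory**; *Online learning theory*

Additional Key Words and Phrases: Reputation systems, price discounts, stochastic bandits, incentivized exploration, sequential auctions

## 1 INTRODUCTION

A reputation system learns about a seller only when somebody buys from that seller. Buyers have no reason to experiment for the benefit of later buyers, so a good seller with a short or unlucky record may never be discovered. Xie, Ma and Lui [20] study this as the *ramp-up problem*. In the language of bandits, myopic buyers run the greedy algorithm, whose regret is typically linear in the number of buyers [7].

The remedy proposed in [20] is that a seller buys its early ratings with price discounts. That work, and its sequel [19], optimize the discounts of one seller against a fixed response of buyers to price and reputation. They leave open whether discounts repair the reputation system itself. A poor seller can discount as easily as a good one, and an established seller can cut its price to keep a newcomer unrated. Known results give little reassurance. Two bidders who compete for a sequence of items can lose a constant fraction of the welfare, or nearly all of it [2]. Existing regret guarantees for exploration by such buyers rely on a platform that controls their information or pays them (see Section 8).

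We show that with two sellers no such intervention is needed. We assume that all participants share a prior and observe the same ratings, that every buyer purchases one unit, and that prices may fall below cost. We use the standard *cautious* equilibrium of dynamic price competition [8]. Our contributions are:

- **Optimal order of regret.** For every prior, including correlated ones, every equilibrium has regret $O(\sqrt T)$. The regret is $O(\ln^2T)$ when the quality gap has a bounded density, and $O(\ln T)$ when the prior has finite support. The same bounds hold for the total discount paid (Theorem 4.4).
- **An exact factor of two.** For priors with finite support, the coefficient of $\ln T$ in the equilibrium regret is exactly twice the optimal Lai–Robbins coefficient (Theorem 5.1). For these priors we also prove an inverse-square tail bound on the ramp-up time of the better seller (Theorem 5.3).
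- **Human factors.** If buyers undervalue sellers with fewer than $n_0$ ratings, the regret is $O(\sqrt{n_0T})$ (Theorem 6.1). With an infinite horizon and discount factor $\delta$, equilibria with bounded, state-dependent profits have discounted regret $O((1-\delta)^{-1/2})$ (Theorem 6.2).
- **A limit.** With three sellers, there is a correlated prior under which every equilibrium has regret $T/10$ (Theorem 7.1).

The main difficulty is that the equilibrium recursion is not monotone, so the usual comparison arguments of dynamic programming do not apply. We replace them with an exchange inequality. It charges the cost of one seller's ratings to a small fraction of the other seller's profit loss.

Sections 2 and 3 give the model and the metrics. Section 4 treats arbitrary priors, and Section 5 treats finitely many types. Section 6 adds human factors, and Section 7 adds a third seller. Section 8 discusses related work, and Section 9 concludes. All proofs are in the Appendix.

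## 2 SYSTEM MODEL

Two sellers, with the same unit cost $c$, face $T\ge2$ buyers who arrive one at a time. Table 1 lists the main notations.

**Table 1. Main Notations**

| Symbol | Meaning |
|---|---|
| $\theta=(\nu_1,\nu_2)$, $Q$ | The pair of rating distributions, and its prior |
| $\mu_i$, $\Delta$ | The quality of seller $i$, and the gap between the qualities |
| $s$, $h$ | The reputation state, and the number of remaining buyers |
| $A$, $B$ | Expectation over one more rating of seller 1, of seller 2 |
| $\pi_i$, $d$ | The list markup of seller $i$, and the equilibrium discount |
| $V_i$, $D_i$ | The expected future profit and the profit loss of seller $i$ |
| $R$, $W$ | The regret and the expected total discount |
| $\tau(n)$ | The ramp-up time of the better seller to $n$ ratings |

### 2.1 Reputation System Model

A purchase gives the buyer a value $c+X$, and $X$ is published as a rating. Ratings lie in a finite set $\mathcal X\subset[0,1]$. For example, $\mathcal X=\{0,\frac12,1\}$ represents negative, neutral and positive feedback.

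The *type* $\theta=(\nu_1,\nu_2)$ is a pair of distributions on $\mathcal X$. It is drawn from a commonly known prior $Q$, and nobody observes it. Given $\theta$, all ratings are independent, and those of seller $i$ have distribution $\nu_i$. The *quality* $\mu_i$ is the mean of $\nu_i$, and $\Delta\triangleq|\mu_1-\mu_2|$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when conditioning on the type.

A *state* $s$ consists of the first $m$ ratings of seller 1 and the first $n$ ratings of seller 2. We consider all states of positive probability, including those with $m+n>T$, and put $h(s)\triangleq(T-m-n)^+$. The initial state is $\emptyset$. Any ratings collected before the game are absorbed into $Q$, so one seller may already be established.

For a function $F$ of the state, let $AF(s)$ be the expected value of $F$ after one more rating of seller 1. Define $BF(s)$ in the same way for seller 2. The tower property gives

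$$AB=BA,\qquad\text{and}\qquad AF=BF=F\ \text{ whenever } F(s)=\mathbb E[\varphi(\theta)\mid s].\tag{1}$$

### 2.2 Price Competition Model

If the qualities were known, price competition would give every sale to the better seller at the markup $\Delta$. We therefore define the *list markups*

$$\pi_1(s)\triangleq\mathbb E[(\mu_1-\mu_2)^+\mid s],\qquad \pi_2(s)\triangleq\mathbb E[(\mu_2-\mu_1)^+\mid s].$$

For each buyer, the sellers simultaneously post prices $c+\pi_i(s)-d_i$. The *discount* $d_i$ can be any real number, so this notation does not restrict prices. The buyer's expected surplus from seller $i$ is

$$\mathbb E[\min\{\mu_1,\mu_2\}\mid s]+d_i.$$

The buyer purchases one unit from a seller with the largest discount, and that seller earns $\pi_i(s)-d_i$. Each seller maximizes its expected total profit.

*Definition 2.1.* An *equilibrium* is a pure subgame-perfect equilibrium in which the buyers' tie-breaking is part of the strategy profile. We require it to be *cautious*: after every history, a seller who does not make the sale would be at least as well off if the buyer accepted its price.

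Caution excludes empty threats to sell at a loss, as in [8].

## 3 ANALYSIS OBJECTIVE

We measure an equilibrium by the welfare it loses, by its cost to the sellers, and by how long the better seller waits for its reputation.

*Definition 3.1.* Let $i_t$ be the seller chosen by buyer $t$. The *regret* is

$$R\triangleq\mathbb E\sum_{t=1}^T\big(\max\{\mu_1,\mu_2\}-\mu_{i_t}\big).$$

The *total discount* $W$ is the expected sum of the discounts on all sales. The *optimal regret* $R^*$ is the least regret of a planner who knows $Q$, sees the ratings and chooses each $i_t$.

*Definition 3.2.* Let $V_i(s)$ be the expected future profit of seller $i$ at state $s$. (Lemma 4.1 shows that it depends only on $s$.) The *profit loss* of seller $i$, relative to a market with known qualities, is

$$D_i(s)\triangleq h(s)\pi_i(s)-V_i(s).$$

*Definition 3.3.* When $\Delta>0$, the *ramp-up time* $\tau(n)$ is the number of buyers served when the better seller receives its $n$th rating. It equals $T$ if this never happens.

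To illustrate, let $\mu_1=\frac12$, and let $\mu_2$ be $1$ with probability $\frac25$ and $0$ otherwise. If the sellers charge equal prices, or compete only for the current sale, then seller 2 never sells. The regret is $T/5$, although a planner could settle the matter with one purchase.

**Problem 3.1.** *Determine how $R$ compares with $R^*$ when both sellers use discounts strategically.*

## 4 RAMPING UP UNDER AN ARBITRARY PRIOR

We first characterize the equilibrium discount, and then bound the regret.

### 4.1 The Equilibrium Discount

The following recursion is the stochastic form of the one in Gale and Stegeman [12].

**Lemma 4.1.** *An equilibrium exists. In every equilibrium, the profits are given by $V_1=V_2=0$ when $h=0$, and otherwise by*

$$\begin{aligned}
\beta_1&=\pi_1+AV_1-BV_1,&\qquad \beta_2&=\pi_2+BV_2-AV_2,&\qquad d&=\min\{\beta_1,\beta_2\},\\
V_1&=\pi_1-d+AV_1,& V_2&=\pi_2-d+BV_2.
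\end{aligned}\tag{2}$$

*Both sellers post the discount $d(s)$, and a seller with the largest $\beta_i$ makes the sale.*

Here $\beta_i$ is the largest discount at which seller $i$ still wants the sale. Equilibrium outcomes differ only in who sells when $\beta_1=\beta_2$. We put $d=0$ when $h=0$, and write $I$ for the identity operator.

**Lemma 4.2.** *At every state, $d\ge0$ and $0\le D_i\le T\pi_i$. Moreover,*

$$(I-A)D_1=(I-B)D_2=d,\tag{3}$$

$$(I-B)D_1\le\pi_1,\qquad (I-A)D_2\le\pi_2.\tag{4}$$

*The first inequality in (4) is an equality when seller 2 sells, and the second is an equality when seller 1 sells. Finally,*

$$R+W=D_1(\emptyset)+D_2(\emptyset),\tag{5}$$

*and the corresponding identity holds in every subgame.*

**Remark.** Since $d\ge0$, every buyer has a nonnegative expected surplus, and $W\ge 0$. By (5), it suffices to show that each seller earns almost its full-information profit.

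### 4.2 Regret Upper Bounds

By (3), we have $D_1=\sum_{i\ge0}A^id$ and $D_2=\sum_{j\ge0}B^jd$. The two profit losses thus add up the same discounts in two different directions. Define

$$\Psi\triangleq\sum_{i,j\ge0}A^iB^jd=\sum_{j\ge0}B^jD_1=\sum_{i\ge0}A^iD_2.\tag{6}$$

**Lemma 4.3 (Exchange inequality).** *For all integers $k,l\ge1$,*

$$D_1\le(k+l)\pi_1+\frac1l\sum_{i=0}^{k-1}A^iB^kD_2+\frac1l\sum_{j=k}^{k+l-1}A^kB^jD_1,\tag{7}$$

*and symmetrically for $D_2$. Furthermore,*

$$D_i\le\sqrt{2\pi_i\Psi},\qquad \Psi\le T^2\min\{\pi_1,\pi_2\},\qquad D_i\le 2T\sqrt{\pi_1\pi_2}.\tag{8}$$

Inequality (7) describes an option of seller 1. It stands aside for a random number of buyers, and then takes $k$ sales at the prevailing discounts. The rival may make these sales very expensive at a particular moment. Averaged over $l$ starting times, however, they cost only a fraction $k/l$ of the rival's own profit loss. Repeating the argument at geometrically increasing sample sizes gives our first main result.

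Let $\gamma(\Delta)\triangleq\min\{T\Delta,1/\Delta\}$, with $\gamma(0)=0$.

**Theorem 4.4.** *There is an absolute constant $C$ such that, for every prior, every $T\ge2$ and every state $s$,*

$$D_1(s)+D_2(s)\le C\min\Big\{\sqrt T,\ \ \ln T\cdot\mathbb E[\gamma(\Delta)\mid s]\Big\}.$$

*Consequently, every equilibrium of the two-seller market satisfies*

$$R+W\le C\min\big\{\sqrt T,\ \ln T\cdot\mathbb E[\gamma(\Delta)]\big\}.$$

**Remark.** For each $T$ there is a prior on binary ratings with $R^*=\Omega(\sqrt T)$ [5], so the first bound is optimal up to the constant. If $\Delta$ has a bounded density, the second bound is $O(\ln^2T)$. This is the order of the optimal regret for smooth priors on exponential families [14].

## 5 THE EXACT COST OF COMPETITION

In this section, $Q$ is a fixed prior with finite support $\Theta$, and $T\to\infty$. For a type $\theta\in\Theta$ with $\mu_1>\mu_2$, let

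$$\kappa(\theta)\triangleq\max\left\{\frac1{\mathrm{KL}(\nu_2,\nu_2')}\ :\ \theta'\in\Theta,\ \nu_1'=\nu_1,\ \mu_2'>\mu_1\right\}.$$

Here $\mathrm{KL}$ is the Kullback–Leibler divergence, $1/\infty=0$, and an empty maximum is $0$. Define $\kappa$ symmetrically when $\mu_2>\mu_1$, and put $\kappa=0$ when $\Delta=0$. The Lai–Robbins constant of the prior [1, 15] is

$$C^*\triangleq\mathbb E[\Delta\,\kappa(\theta)].$$

**Theorem 5.1.** *Let $Q$ have finite support. Then, uniformly over equilibria,*

$$R^*=(C^*+o(1))\ln T,\qquad R=(2C^*+o(1))\ln T,\qquad W=o(\ln T).$$

*Under each type $\theta\in\Theta$ with $\Delta>0$, the worse seller makes $(2\kappa(\theta)+o(1))\ln T$ sales in expectation.*

**Remark.** Thus $R/R^*\to2$ whenever $C^*>0$. For example, let ratings be binary, let $\mu_1=\frac12$, and let $\mu_2$ be $\frac14$ or $\frac34$ with equal probability. Then $R^*\sim\ln T/(4\ln3)$ and $R\sim\ln T/(2\ln3)$.

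The intuition is as follows. Suppose the trailing seller is better with probability $p$. A planner stops testing it when $pT$ is about one. The leader makes a different calculation. Its rival will offer an extra discount of order $pT$ to each of $T$ buyers, so holding the rival off costs order $pT^2$. Conceding one sale costs only a constant. The leader therefore gives way until $p$ is about $T^{-2}$, which takes twice as many ratings. The next lemma is the rigorous source of this square.

**Lemma 5.2.** *Take any prior and any history with state $s$. Let $L$ be the number of consecutive sales that seller 1 makes from that history on. Then, conditionally on the history,*

$$\mathbb E\big[(\mu_2-\mu_1)^+L^2\big]\le2\Psi(s).$$

**Theorem 5.3.** *Let $Q$ have finite support. There is a constant $C_Q$ such that, in every equilibrium, for every $\theta\in\Theta$ with $\Delta>0$, every $n\ge1$ and every $t\ge2n$,*

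$$\mathbb P_\theta[\tau(n)\ge t]\le C_Q\,\frac{n^2\ln^2T}{t^2}.$$

## 6 HUMAN FACTORS

We now relax two assumptions, one at a time: that buyers judge a short record correctly, and that sellers are perfectly patient.

### 6.1 Buyers Who Distrust New Sellers

A premise of [20] is that buyers avoid sellers whose reputation is below a threshold. To capture this, let buyers choose a seller with the largest $d_i-a_i$. The penalty $a_i\in[0,1]$ is an arbitrary, commonly known function of seller $i$'s own ratings. It vanishes once that seller has at least $n_0$ ratings. Regret is still measured by the true qualities.

A leader can now gain order $T$ by keeping its rival below the threshold. The market learns nevertheless.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. For every prior, every $1\le n_0\le T$ and all such penalties, an equilibrium exists, and every equilibrium satisfies*

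$$R\le C\sqrt{n_0T},\qquad \mathbb E[\Delta\,\tau(n_0)]\le C\sqrt{n_0T}.$$

### 6.2 Impatient Sellers

Return to buyers without penalties, and let their number be infinite. Weight the profit, regret and discount of sale $t$ by $\delta^{t-1}$. Put $T\triangleq1/(1-\delta)$ and $D_i\triangleq T\pi_i-V_i$.

**Theorem 6.2.** *Let $\frac12\le\delta<1$. There is an equilibrium whose continuation profits are bounded functions of the state. Every such equilibrium satisfies the bounds of Theorem 4.4.*

## 7 THREE SELLERS

The game extends directly to more sellers: each posts a price, and the buyer chooses the largest expected surplus. Regret is measured against the best seller. The guarantee for all priors does not extend.

**Theorem 7.1.** *With three sellers and $\mathcal X=\{0,\frac12,1\}$, there is a prior with correlated qualities such that, for every $T$, an equilibrium exists, every equilibrium has $R=T/10$, and $R^*\le1$.*

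In the example, one rating would reveal that two sellers are tied for first place. This information is valuable to buyers, but no seller profits from it.

## 8 RELATED WORK

**Discounts and reputation.** Xie, Ma and Lui [20] use a bandit algorithm to trade short-term profit against ramp-up time. Xie, Li and Lui [19] optimize long-term profit by reinforcement learning. Both consider one seller with an exogenous demand function. Our model differs in that the value of reputation arises from buyers' beliefs and the rival's prices. Ma et al. [17] study competition under a given reputation-dependent valuation, and Lambin and Palikot [16] estimate a model in which sellers cut prices to collect reviews.

**Experimentation under price competition.** The closest models are those of Bergemann and Välimäki. With one long-lived buyer, who benefits from her own experiments, Markov equilibria are efficient [8]. With many buyers, one known product and one unknown product in continuous time, there is too much experimentation [9]. The direction of the distortion in Theorem 5.1 is therefore their finding. We allow both qualities to be unknown, with an arbitrary joint prior. To our knowledge, neither an optimal-order regret bound nor the factor of two was known for price competition with myopic buyers.

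**Sequential auctions.** Our game is a sequential auction of buyers to two sellers. For deterministic valuations, Gale and Stegeman [12] derived the recursion (2), the counterpart of (4), and the decline of prices along the equilibrium path. Lemmas 4.1 and 4.2 adapt their arguments. Ahunbay and Vetta [2] sum a bidder's continuation values along its rival's wins, as we do in (6). They prove that the worst-case efficiency is $1/T$ in general and tends to $1-1/e$ for concave valuations. Prices need not decline with three or more bidders [18].

**Bandits and incentives.** Myopic buyers fail to learn without prices [7]. A platform can make them explore by controlling information [13] or by paying them [11]. In the competing bandits model [3], firms choose learning algorithms and there are no prices. Our phased test uses confidence widths of the kind found in [4, 6], and our lower bound uses the change of measure of Lai and Robbins [15]. The formula for $R^*$ is classical [1, 15], and we include a proof to match our assumptions. Fan and Glynn [10] show that lighter regret tails require proportionally more exploration. Theorems 5.1 and 5.3 locate the market on that tradeoff.

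## 9 CONCLUSION

With two sellers, a common prior and unrestricted prices, competitive discounting solves the ramp-up problem at the minimax rate of a bandit algorithm. With finitely many types, it exactly doubles the leading regret constant. We have not determined this constant for continuous priors, or the best dependence on $n_0$ in Theorem 6.1. Markets with three or more sellers of independent quality, and buyers who may decline to purchase, also remain open.

## APPENDIX

Throughout, $C$ denotes an absolute constant and $C_Q$ a constant that depends on the prior. Both may change from line to line.

We use one fact repeatedly. Suppose ratings are revealed by a rule that depends only on earlier ratings and independent coins. Then the posterior given the history is the posterior given the current state $s$. Hence $\mathbb E\big[Z\,\mathbb E[\varphi(\theta)\mid s]\big]=\mathbb E[Z\varphi(\theta)]$ for every bounded $Z$ determined by the history.

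We also use Hoeffding's inequality: an average of $k$ independent variables in $[-1,1]$ exceeds its mean by $z$ or more with probability at most $e^{-kz^2/2}$.

**Proof of Lemma 4.1.** We use induction on $h$. Suppose the continuation profits are given by (2). Then seller $i$ gains $\beta_i-d_i$ by selling at discount $d_i$ instead of losing the sale.

Let $w$ be the winner and $\ell$ the loser. Their discounts are equal, since otherwise $w$ could lower its discount and still sell. Call the common value $d$. The winner can choose to lose, so $d\le\beta_w$. The loser can win with any larger discount, so $d\ge\beta_\ell$. Caution gives $d\le\beta_\ell$.

Thus $d=\beta_\ell\le\beta_w$. The loser is indifferent between selling and not selling, so both formulas for $V_i$ hold. Conversely, these discounts and this choice of winner admit no profitable deviation and are cautious. □

**Proof of Lemma 4.2.** For $h\ge1$, let $f_i=\beta_i-d\ge0$. The seller who does not sell has $f_i=0$. By (2),

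$$V_1=BV_1+f_1,\qquad V_2=AV_2+f_2.$$

Hence $V_i\ge0$ and $D_i\le T\pi_i$. Each rating lowers $h$ by one, so (1) and (2) give (3) and

$$(I-B)D_1=\pi_1-f_1,\qquad (I-A)D_2=\pi_2-f_2\qquad(h\ge1).\tag{9}$$

This proves (4) and its equality cases. For $h=0$, both (3) and (4) are trivial.

We show $d\ge0$ by induction. If $h=1$, then $d=\min\{\pi_1,\pi_2\}$. If $h\ge2$, assume by symmetry that $f_2(s)=0$. Since $A$ and $B$ commute, at $s$ we have

$$(I-A)d=(I-B)(I-A)D_2=(I-B)(\pi_2-f_2)=Bf_2\ge0.\tag{10}$$

Thus $d\ge Ad\ge0$, and (3) gives $D_i\ge0$.

When seller 1 sells, $(I-A)(D_1+D_2)=d+\pi_2$. The right side is the discount plus the expected regret of that sale. The case of seller 2 is symmetric. Summing along the equilibrium path gives (5). □

**Proof of Lemma 4.3.** Iterating (4) and (3) gives

$$D_1\le j\pi_1+B^jD_1,\qquad D_1=\sum_{i<k}A^id+A^kD_1.\tag{11}$$

Substitute the second relation into the right side of the first, and average over $k\le j<k+l$. Since $\sum_{j\ge k}B^jd=B^kD_2$ and $d\ge0$, we obtain (7).

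Averaging the first relation over $0\le j<l$ gives

$$D_1\le\frac{l-1}2\pi_1+\frac\Psi l.$$

If $\pi_1$ and $\Psi$ are positive, take $l=\lceil\sqrt{2\Psi/\pi_1}\,\rceil$ to get $D_1\le\sqrt{2\pi_1\Psi}$. If either vanishes, then $D_1=0$. Next, $\Psi=\sum_{i<T}A^iD_2\le T^2\pi_2$. The symmetric bounds hold as well, and together they give the last inequality in (8). □

**Proof of Theorem 4.4.** Let $J=\lceil\log_2T\rceil+1$, and let $k_j=2^{J-j}$ for $1\le j\le J$. Then

$$T\le2^{j-1}k_j<2T.$$

Fix a state $s$, and take all expectations conditionally on $s$. We reveal further ratings by Algorithm 1. It is only a device for the analysis, and it may run past the horizon.

**ALGORITHM 1:** Phased Comparison

For $j=J,J-1,\dots,1$:

1. Choose $\eta_j\in(0,1]$ from the results of earlier phases, and set $l_j=\lceil k_j/\eta_j\rceil$.
2. Draw $U_j$ uniformly from $\{k_j,\dots,k_j+l_j-1\}$. Reveal $k_j$ new ratings of seller 1 and $U_j$ new ratings of seller 2.
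3. Let $Y_j$ be the average of the new ratings of seller 1, minus the average of the first $k_j$ new ratings of seller 2.
4. If $|Y_j|>\epsilon_j\triangleq2\sqrt{j/k_j}$, stop.

Let $E_j$ be the event that phase $j$ is executed.

*Step 1: a contraction.* Let $g\ge\gamma$ be a bounded function of $\Delta$. Suppose the $\eta_j$ can be chosen so that, for every type,

$$\mathbb E_\theta\sum_j\mathbf 1_{E_j}\eta_j\le\frac12,\qquad \Delta\,\mathbb E_\theta\sum_j\mathbf 1_{E_j}\frac{k_j}{\eta_j}\le Cg(\Delta).\tag{12}$$

We claim that $D_i\le CG$ at all states, where $G(s)=\mathbb E[g(\Delta)\mid s]$.

Let $H\ge0$ be the least number such that $D_i\le HG$ at all states and for both sellers. It is finite, because $D_i\le T\pi_i$ and $g(\Delta)\ge\Delta$.

Apply (7) with $(k_j,l_j)$ at the start of each executed phase. By (1), the middle term is at most $\eta_jHG$. The last term is the expected value of $D_1$ at the end of the phase.

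It remains to bound $D_1$ where the algorithm ends. Suppose it stops in phase $j$ with $Y_j>\epsilon_j$. By (8) and the inequality of arithmetic and geometric means, the final state satisfies

$$D_1\le k_j\pi_1+\frac{T^2}{k_j}\pi_2\le k_j\pi_1+4^jk_j\pi_2.$$

If $Y_j<-\epsilon_j$, we use the same bound with $\pi_1$ and $\pi_2$ exchanged. In expectation, the term with $4^j$ contributes only when $Y_j$ has the wrong sign. Under $\theta$, a stop with the wrong sign in phase $j$ has probability at most

$$e^{-k_j(\epsilon_j+\Delta)^2/2}\le4^{-j}e^{-k_j\Delta^2/2}.$$

The $k_j$ are distinct powers of two below $2T$, so

$$\sum_jk_j\Delta e^{-k_j\Delta^2/2}\le C\gamma(\Delta).$$

If the algorithm never stops, the final state satisfies $D_1\le T\pi_1\le k_1\pi_1$.

Adding these contributions, and using $2k_j+l_j\le4k_j/\eta_j$, we get

$$D_1(s)\le\mathbb E\Big[4\Delta\sum_j\mathbf 1_{E_j}\frac{k_j}{\eta_j}+C\gamma(\Delta)+Hg(\Delta)\sum_j\mathbf 1_{E_j}\eta_j\Big]\le\Big(C+\frac H2\Big)G(s).$$

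The same holds for $D_2$. Hence $H\le C+H/2$, which proves the claim.

*Step 2: the square-root bound.* Write $x_j=k_j\Delta^2$. For $j<J$, the event $E_j$ requires $|Y_{j+1}|\le\epsilon_{j+1}$, where $\epsilon_{j+1}^2=8(j+1)/k_j$. If $x_j>32(j+1)$, then $j<J$ and $\epsilon_{j+1}<\Delta/2$. Hoeffding's inequality therefore gives

$$\mathbb P_\theta[E_j]\le e^{-x_j/16}\qquad\text{whenever }x_j>32(j+1).\tag{13}$$

It follows that $\Delta\,\mathbb P_\theta[E_j]\le C\sqrt{j/k_j}$ for every $j$.

Take $\eta_j=1/(4j^2)$. Then $\sum_j\eta_j<\frac12$, and the second sum in (12) is at most

$$C\sum_jj^{5/2}\sqrt{k_j}\le C\sqrt T\sum_jj^{5/2}2^{-j/2}\le C\sqrt T.$$

So Step 1 applies with $g\equiv\sqrt T$.

*Step 3: the gap-dependent bound.* Let $y_J=1$, and let $y_j=1+k_{j+1}Y_{j+1}^2$ for $j<J$. On $E_j$ we have $1\le y_j\le5J$. Take

$$\eta_j=c_0\min\Big\{\frac{y_j^2}J,\ \sqrt{\frac{y_j}J}\Big\},$$

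where the absolute constant $c_0\le\frac13$ is fixed below. On $E_j$, this gives $c_0/J\le\eta_j\le3c_0$.

Given $\theta$ and $E_{j+1}$, we have $\sqrt{k_{j+1}}\,Y_{j+1}=\pm\sqrt{x_j/2}+Z$, where $\mathbb P[|Z|>z]\le2e^{-z^2/2}$. Consequently,

$$\mathbb E_\theta[\mathbf 1_{E_j}y_j^a]\le C(1+x_j)^a\qquad\text{for }a\in\{\pm\tfrac12,\pm2\}.\tag{14}$$

For negative $a$, this uses $y_j\ge1+x_j/8$ outside an event of probability at most $2e^{-x_j/16}$.

Split the phases into three groups: $x_j\le1$, $\,1<x_j\le64J$, and $x_j>64J$. Use (14) for the first two groups and (13) for the third. The $x_j$ double from one phase to the next, so

$$\mathbb E_\theta\sum_j\mathbf 1_{E_j}\eta_j\le Cc_0\Big(\sum_{x_j\le1}\frac1J+\sum_{1<x_j\le64J}\sqrt{\frac{x_j}J}+\sum_{x_j>64J}e^{-x_j/16}\Big)\le Cc_0.$$

Fix $c_0$ so that this is at most $\frac12$.

For the second condition in (12), the first group contributes at most $CJ\Delta\sum_{x_j\le1}k_j\le CJ\gamma(\Delta)$. The other two groups are empty unless $T\Delta^2>\frac12$. In that case they contribute at most

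$$\frac C\Delta\Big(\sum_{1<x_j\le64J}\Big(\frac J{x_j}+\sqrt{Jx_j}\Big)+\sum_{x_j>64J}Jx_je^{-x_j/16}\Big)\le\frac{CJ}\Delta\le CJ\gamma(\Delta).$$

So Step 1 applies with $g=J\gamma$. Since $J\le C\ln T$, the bound on $D_1+D_2$ follows. Identity (5) gives the bound on $R+W$. □

**Proof of Lemma 5.2.** Let $s_t$ be the state $s$ extended by the next $t$ ratings of seller 1, whether or not these sales take place. The event $\{L>t\}$ is determined by the history and $s_t$. On this event, Lemma 4.2 gives $D_2(s_t)=\pi_2(s_t)+AD_2(s_t)$. Since $D_2\ge0$, backward induction on $i$ yields

$$\mathbb E[\mathbf 1_{\{L>i\}}D_2(s_i)]\ge\sum_{t\ge i}\mathbb E[\mathbf 1_{\{L>t\}}\pi_2(s_t)]=\mathbb E\big[(\mu_2-\mu_1)^+(L-i)^+\big].$$

Sum over $i\ge0$ and use (6). This gives $\Psi(s)\ge\mathbb E[(\mu_2-\mu_1)^+L(L+1)/2]$. □

**Proof of Theorem 5.3.** Let $\Lambda=\ln T$. We first show that, at all states,

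$$D_i\le C_Q\Lambda,\qquad \Psi\le C_Q\Lambda^2.\tag{15}$$

If every type has $\Delta=0$, these functions vanish. Otherwise, let $\Delta_0$ be the least positive gap in $\Theta$. The first bound follows from Theorem 4.4, because $\gamma(\Delta)\le1/\Delta_0$.

For the second, take $k=\lceil4\Lambda/\Delta_0^2\rceil$. By (6),

$$\Psi=\sum_{i<k}A^iD_2+\sum_{j<k}A^kB^jD_1+A^kB^k\Psi.$$

The quantity $\min\{\pi_1,\pi_2\}$ is the least expected loss from guessing the better seller. Guessing from the two new sample means shows that

$$A^kB^k\min\{\pi_1,\pi_2\}\le e^{-k\Delta_0^2/2}\le T^{-2}.$$

By (8), $A^kB^k\Psi\le1$, and (15) follows.

Now suppose seller 2 is better under $\theta$. Let $L_r$ be the number of sales of seller 1 while seller 2 has exactly $r$ ratings. Apply Lemma 5.2 at the first history with $r$ such ratings, if it occurs. With (15), this gives $Q(\theta)\Delta\,\mathbb E_\theta[L_r^2]\le C_Q\Lambda^2$. Since $\tau(n)\le n+\sum_{r<n}L_r$, for $t\ge2n$ we get

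$$\mathbb P_\theta[\tau(n)\ge t]\le\frac4{t^2}\mathbb E_\theta\Big[\Big(\sum_{r<n}L_r\Big)^2\Big]\le C_Q\frac{n^2\Lambda^2}{t^2}.\qquad\square$$

**Proof of Theorem 5.1.** Fix $\varepsilon\in(0,1)$, and keep $\Lambda=\ln T$. The market corresponds to the exponent $a=2$ below, and the planner to $a=1$.

*Step 1: lower bounds.* Let $\theta$ have $\mu_1>\mu_2$ and $\kappa(\theta)>0$, and let $\theta'$ attain the maximum that defines $\kappa(\theta)$. Let $N_2$ be the total number of sales of seller 2, and put $n=\lceil(a-\varepsilon)\kappa(\theta)\Lambda\rceil$. For large $T$,

$$\mathbb P_{\theta'}[N_2<n]\le C_Q\Lambda^4T^{-a}.$$

For the market, this is Theorem 5.3 with $t=T$. For the optimal planner, it follows from $R^*\le R\le C_Q\Lambda$, because $N_2<n$ entails regret of order $T$ under $\theta'$.

Let $Z_r$ be the log-likelihood ratio of $\nu_2$ to $\nu_2'$ on the first $r$ ratings of seller 2. Since $\nu_1'=\nu_1$, the log-likelihood ratio of the whole history is $Z_{N_2}$. Hence

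$$\mathbb P_\theta[N_2<n]\le\mathbb P_\theta\Big[\max_{r<n}Z_r>(a-\tfrac\varepsilon2)\Lambda\Big]+T^{a-\varepsilon/2}\,\mathbb P_{\theta'}[N_2<n].$$

The first term tends to zero by the strong law of large numbers, and the second by the preceding bound. Since $\varepsilon$ is arbitrary,

$$\mathbb E_\theta[N_2]\ge(a\kappa(\theta)-o(1))\Lambda.\tag{16}$$

This is trivial when $\kappa(\theta)=0$, and the symmetric bound holds when seller 2 is better. Thus $R\ge(2C^*-o(1))\Lambda$ and $R^*\ge(C^*-o(1))\Lambda$.

*Step 2: a likelihood estimate.* Put $M=\lceil\Lambda^2\rceil$ and $n_a(\theta)=\lceil(a\kappa(\theta)+\varepsilon)\Lambda\rceil$. Let $\theta$ have $\mu_1>\mu_2$. Consider a state with at least $M$ ratings of seller 1 and at least $n_a(\theta)$ ratings of seller 2, where these numbers are chosen independently of the ratings. We claim that at this state

$$\mathbb P_\theta[\pi_2\le T^{-a}]\to1.\tag{17}$$

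It suffices to show that, for each $\theta'\in\Theta$ with $\mu_2'>\mu_1'$, the likelihood ratio of $\theta'$ to $\theta$ is $o(T^{-a})$ in probability.

If $\nu_1'=\nu_1$, this follows from the law of large numbers and the definition of $\kappa$. The argument includes infinite divergence, where the ratio is eventually zero. If $\nu_1'\ne\nu_1$, the factor from seller 1 is at most $e^{-\Lambda^2/C_Q}$ with probability tending to one. The factor from seller 2 has mean at most one, so it exceeds $T$ with probability at most $1/T$. This proves (17).

*Step 3: the upper bound for the market.* Apply (7) at $\emptyset$ with $k=\lceil\Lambda^{1/3}\rceil$ and $l=k^2$. By (15),

$$D_1(\emptyset)\le C_Q\Lambda^{2/3}+\mathbb E[D_1(s)].$$

Here $s$ has $k$ ratings of seller 1 and $U$ ratings of seller 2, where $U$ is an independent uniform draw from $\{k,\dots,k+l-1\}$.

Let $\hat\theta$ be a most probable type at $s$, and let $\xi$ be the posterior probability of all other types. This estimate errs no more often than the type nearest to the empirical distributions. Hoeffding's inequality thus gives

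$$\mathbb E[\xi]=\mathbb P[\hat\theta\ne\theta]\le C_Qe^{-k/C_Q}.$$

In particular, $\Lambda^3\,\mathbb E[\sqrt\xi\,]\to0$.

If seller 1 is not strictly better under $\hat\theta$, then $\pi_1(s)\le\xi$. By (8) and (15), $D_1(s)\le C_Q\Lambda\sqrt\xi$.

Otherwise, $\pi_2(s)\le\xi$. At every state, $d\le D_2\le C_Q\Lambda\sqrt{\pi_2}$. Jensen's inequality and (1) give $A^id(s)\le C_Q\Lambda\sqrt\xi$ for all $i$. By (11),

$$D_1(s)\le C_Q\Lambda^3\sqrt\xi+n_2(\hat\theta)\pi_1(s)+A^MB^{n_2(\hat\theta)}D_1(s).$$

Take expectations over this second case. The event $\hat\theta\ne\theta$ contributes $o(1)$ to the last two terms, by (15). So the second term contributes at most $\mathbb E[n_2(\theta)(\mu_1-\mu_2)^+]+o(1)$.

When $\hat\theta=\theta$, the last term evaluates $D_1$ at the state with $k+M$ ratings of seller 1 and $U+n_2(\theta)$ ratings of seller 2. By (17) and (8), $D_1\le2$ there with probability tending to one. Otherwise $D_1\le C_Q\Lambda$. This term therefore contributes $o(\Lambda)$.

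Adding the symmetric bound for seller 2, we obtain

$$R+W=D_1(\emptyset)+D_2(\emptyset)\le(2C^*+\varepsilon+o(1))\Lambda.$$

Now let $\varepsilon\to0$. Since $W\ge0$, Step 1 gives the formulas for $R$ and $W$. It also forces asymptotic equality in (16) for each type.

*Step 4: the upper bound for the planner.* The planner takes $k$ ratings of each seller and computes a most probable type $\hat\theta$. If $\hat\theta$ has a positive gap, it takes $M$ more ratings of the seller who is better under $\hat\theta$, and $n_1(\hat\theta)$ more of the other. If the gap is zero, it takes $M$ more of each. The regret so far is at most $(C^*+\varepsilon+o(1))\Lambda$.

With probability tending to one, we now have $\min\{\pi_1,\pi_2\}\le1/T$. For a positive gap, this is (17). For a zero gap, $M$ ratings of each seller make the likelihood ratio of every other type $o(1/T)$ in probability. On this event, the planner commits to one seller at a further regret of at most $1$. Otherwise, it imitates the equilibrium allocation, at a further regret of at most $C_Q\Lambda$. Hence $R^*\le(C^*+\varepsilon+o(1))\Lambda$. □

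**Proof of Theorem 6.1.** In terms of the net discounts $d_i-a_i$, Lemma 4.1 holds with $\pi_i$ replaced by $\pi_i-a_i$. Let $d$ be the common net discount, and keep $D_i=h\pi_i-V_i$. As before, $V_i\ge0$, and (4) and (9) hold. For $h\ge1$, identity (3) becomes

$$(I-A)D_1=d+a_1,\qquad (I-B)D_2=d+a_2.$$

Since $Aa_2=a_2$ and $Ba_1=a_1$, the computation (10) remains valid. At $h=1$ we have $d\ge-1$, so $d\ge-1$ everywhere. Each sale thus earns at most $2$. At all states,

$$-2T\le D_i\le T,\qquad (I-A)D_1\le1+(I-B)D_2.$$

Once both sellers have $n_0$ ratings, the game is the original one, and $0\le D_i\le C\sqrt T$.

Take $k=n_0$ and $l=\lceil\sqrt{n_0T}\rceil$. For $j\ge k$,

$$D_1\le j+B^jD_1\le j+k+\sum_{i<k}A^i(B^j-B^{j+1})D_2+A^kB^jD_1.$$

Average over $k\le j<k+l$. The sum telescopes in $j$, so at every state

$$D_1\le2k+l+\frac{3kT}l+C\sqrt T\le C\sqrt{n_0T}.\tag{18}$$

The same holds for $D_2$.

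Let $\sigma$ be the number of buyers served when one seller first has $n_0$ ratings, and let $\sigma'$ be the number when both do. Cap both at $T$. The regret up to $\sigma$ is at most $\sigma\le2n_0$. The expected regret after $\sigma'$ is at most $C\sqrt T$.

Condition on the history at $\sigma<T$, with state $s$. Suppose that seller 1 reached the threshold first. Seller 2 makes at most $n_0$ sales up to $\sigma'$, and $D_2\ge0$ at $\sigma'$. Hence

$$(T-\sigma)\pi_2(s)-D_2(s)=V_2(s)\le2n_0+\mathbb E[(T-\sigma')(\mu_2-\mu_1)^+].$$

By (18), this rearranges to

$$\mathbb E[(\sigma'-\sigma)(\mu_2-\mu_1)^+]\le C\sqrt{n_0T}.$$

The regret between $\sigma$ and $\sigma'$ is at most $n_0+(\sigma'-\sigma)(\mu_2-\mu_1)^+$. Also, $\Delta\,\tau(n_0)\le\sigma+(\sigma'-\sigma)(\mu_2-\mu_1)^+$. The other case is symmetric, and both claims follow. □

**Proof of Theorem 6.2.** Consider the discounted game with either a finite or an infinite number $h$ of remaining buyers, and put $D_i=\pi_i\sum_{0\le t<h}\delta^t-V_i$. In the infinite case, assume that the $V_i$ are bounded functions of the state. The one-stage argument of Lemma 4.1 gives (2), (3) and (9), with $\delta A$ and $\delta B$ in place of $A$ and $B$. When $f_2=0$ and $h\ge2$, identity (10) becomes

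$$(I-\delta A)d=(1-\delta)\pi_2+\delta Bf_2\ge0.$$

For finite horizons, induction gives $d\ge0$. For the infinite horizon, $d$ is bounded and $\inf d\ge\delta\inf d$, so again $d\ge0$. In both cases, $0\le V_i\le T$ and $0\le D_i\le T\pi_i$.

There are countably many states. The finite-horizon profits therefore converge pointwise along a subsequence of horizons. Each state has finitely many successors, so the limit solves the infinite-horizon recursion. The limit is bounded, and so the absence of profitable one-stage deviations makes it an equilibrium.

Identity (5) follows by discounted summation. The proof of Lemma 4.3, with discounted operators in (6), gives (8) and the discounted form of (7). All terms are nonnegative, so removing the factors $\delta$ gives (7) itself. The proof of Theorem 4.4 uses only (1), (5), (7), (8) and $0\le D_i\le T\pi_i$, and it does not require $T$ to be an integer. It therefore applies unchanged. □

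**Proof of Theorem 7.1.** Let every rating equal the quality of its seller, and let

$$(\mu_1,\mu_2,\mu_3)=\begin{cases}(\frac12,\frac12,0)&\text{with probability }\frac25,\\[2pt](\frac12,0,\frac12)&\text{with probability }\frac25,\\[2pt](\frac12,1,1)&\text{with probability }\frac15.\end{cases}$$

A sale by seller 1 reveals nothing, and a sale by seller 2 or 3 reveals the type. Call the buyer's expected surplus from a seller that seller's *offer*.

Once the type is known, all profits are zero, by induction on $h$. Indeed, with zero continuation profits, the winner offers at most its own quality and at least the quality of each loser. The two highest qualities are equal, so the winner earns nothing. An equilibrium is obtained when each seller offers its quality.

Before the type is known, we show by induction that seller 1 sells and that the profits are $(h/10,0,0)$. Sellers 2 and 3 have expected quality $\frac25$ and zero continuation profit after every outcome. By caution or optimality, they offer at most $\frac25$. Seller 1 earns zero if it loses, and a positive amount if it offers slightly more than $\frac25$, so it wins.

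Its offer is exactly $\frac25$. A higher offer could be reduced, and a lower one would be profitably beaten. It thus earns $\frac1{10}$ on the sale. Conversely, it is an equilibrium for all three sellers to offer $\frac25$ and for the buyer to choose seller 1.

The best quality has mean $\frac35$, so $R=T(\frac35-\frac12)=T/10$. A planner learns the type from one purchase, so $R^*\le1$. □
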